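# Worst-Case Energy of Networks with Prescribed Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy of a stable undirected network is controlled by its distance to instability, while that of a directed network can be exponential in its size. This paper asks how much directedness such fragility requires. We fix the skew-symmetric part $S$ of a real $n\times n$ network matrix and a distance to instability $\delta$, and maximize the energy over the symmetric part, allowing weights of either sign. Up to factors polynomial in $n$, $1/\delta$ and $\|S\|$, the maximum is $e^{2nh_*}$, where $h_*$ solves an explicit equation in the singular values of $S$. For fixed $\delta$, fragility first becomes possible at $\|S\|\sim\pi\delta/(2\log n)$, and this threshold is the same for nonnegative networks. With signed weights and $\delta=1/n$, one non-reciprocal link of unit imbalance can produce energy $(3+2\sqrt2)^n$, up to polynomial factors. The upper bounds follow from a resolvent inequality for real matrices. It also gives dimension-free bounds, with the best constant in the exponent, for every Schatten norm of $S$ of order $1\le p<\infty$.

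## I. Introduction

Linear network models describe how shocks spread through vehicle platoons, production economies and other interconnected systems. The interactions in these systems are seldom exactly reciprocal. It is therefore useful to know how far the guarantees for undirected networks extend when reciprocity fails slightly, or in only a few places.

Sarkar, Roozbehani and Dahleh [1] call a large network robust when its energy grows at most polynomially with its size. They show that a fixed distance to instability makes every undirected network robust, and that a directed platoon with such a distance can have exponential energy. They recommend making networks more undirected. Herman et al. [2] find exponential growth of the $\mathcal H_\infty$-norm in asymmetric platoons, and Asllani et al. [3] document strong non-normality in empirical networks. These results suggest a quantitative question: *how directed must a stable network be before it can be fragile?*

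The closest earlier results are resolvent estimates in the tradition of Carleman and Henrici [4]. Gil' [5], [6] bounds the resolvent at distance $d$ from the spectrum by a quantity of order $d^{-1}\exp(\|S\|_F^2/d^2)$, and gives related estimates for other Schatten norms. Nikolski [7] treats Schatten class perturbations of self-adjoint operators. Bandtlow [8] and Güven and Bandtlow [9] work with the singular values of the operator or of its nilpotent part. Gohberg and Krein [10] and Kahan [11] bound the Hermitian part by the skew-Hermitian part under spectral assumptions. Kahan's inequality already singles out $1/\log n$ as the scale at which asymmetry affects the norm. For contractions, sharp resolvent bounds are due to Davies and Simon [12] and Szehr [13].

We know of no earlier bound whose exponent is attained for every prescribed skew-symmetric part. The main contribution of this paper is such a bound. It uses all the singular values of $S$, so it covers weak asymmetry spread over the whole network as well as strong asymmetry on a few links. It concerns the worst symmetric part, and a particular network may perform much better.

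Section II fixes notation, and Section III defines the worst-case energy and its exponent. Section IV contains the main results and the thresholds for fragility. Section V treats peak gain and tail risk, and Section VI concludes. The proofs are collected in the appendix.

## II. Mathematical Notation

**Matrix Theory:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\rho(X)$ for the spectral radius, and $\sigma_1(X)\ge\dots\ge\sigma_n(X)$ for the singular values. The entrywise conjugate of $X$ is $\bar X$, and $X^*=\bar X^T$. We put $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$, without conjugation. We use three standard facts [14].

- Von Neumann's trace inequality: $|\langle X,Y\rangle|\le\sum_i\sigma_i(X)\sigma_i(Y)$.
- Real Schur form: a real matrix is orthogonally similar to a block upper triangular matrix whose diagonal blocks are $1\times1$, or $2\times2$ with nonreal eigenvalues.
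- The nonzero singular values of a real skew-symmetric matrix occur in equal pairs and determine it up to orthogonal similarity.

**Order Notation:** The symbols $O$, $\Theta$ and $\sim$ have their usual meanings. We write $f(n)\approx g(n)$ if $n^{-K}\le f(n)/g(n)\le n^K$ for some constant $K$ and all large $n$.

**Miscellaneous:** We put $x_+=\max(x,0)$ and $L=\log(9n)$. For $h>0$ and $0\le t\le1$, let

$$
\psi_h(t)=\frac{\cos(\pi t/2)}{\sqrt{\sinh^2h+\sin^2(\pi t/2)}},\qquad
\Psi_h(t)=\int_0^t\psi_h=\frac2\pi\operatorname{arsinh}\frac{\sin(\pi t/2)}{\sinh h}.
$$

The function $\psi_h$ decreases from $1/\sinh h$ to $0$.

## III. Preliminaries

A network is a real $n\times n$ matrix $A$ with $\rho(A)<1$. Its distance to instability is $1-\rho(A)$. A shock $\omega\in\mathbb R^n$ produces the trajectory $\omega,A\omega,A^2\omega,\dots$. Weights may have either sign unless we say otherwise. The first two definitions follow [1].

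**Definition 1.** The Gramian of $A$ is $P(A)=\sum_{k\ge0}(A^T)^kA^k$. The maximum disruption energy is $\mathcal M(A)=\|P(A)\|$, and $\mathcal H_2(A)=\operatorname{tr}P(A)$.

**Definition 2.** A large network is a sequence of networks $A_n$ of size $n$. It is *robust* if $\mathcal H_2(A_n)$ is bounded by a polynomial in $n$, and *fragile* otherwise.

Let $\mathcal H_\infty(A)=\max_{|z|=1}\|(zI-A)^{-1}\|$. Positivity of $P(A)$ and Parseval's identity give

$$
\mathcal M(A)\le\mathcal H_2(A)\le n\,\mathcal M(A),\qquad \mathcal M(A)\le\mathcal H_\infty(A)^2. \tag{1}
$$

**Definition 3.** The *directed part* of $A$ is $S(A)=(A-A^T)/2$. A pair $\{i,j\}$ with $A_{ij}\ne A_{ji}$ is a *non-reciprocal link*, and $|A_{ij}-A_{ji}|$ is its *imbalance*.

**Definition 4.** For a real skew-symmetric $S$ and $0<\delta\le1$, the *worst-case energy* is

$$
\mathcal W(S,\delta)=\sup\{\mathcal M(A):\ S(A)=S,\ \rho(A)\le1-\delta\}.
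$$

The constraints can always be met, for instance by twice the upper triangular part of $S$.

**Definition 5 (Fragility Exponent).** Write $s_k=\sigma_k(S)$, with $s_k=0$ for $k>n$, and let

$$
F_S(h)=\sum_{k=1}^n(s_k-s_{k+1})\Psi_h(k/n)=\int_0^1s_{\lceil nt\rceil}\,\psi_h(t)\,dt. \tag{2}
$$

If $S\neq0$, this function decreases continuously and strictly from $\infty$ to $0$. The *fragility exponent* $h_*=h_*(S,\delta)$ is the solution of $F_S(h_*)=\delta$, that is,

$$
\frac2\pi\sum_{k=1}^n(s_k-s_{k+1})\operatorname{arsinh}\frac{\sin(k\pi/2n)}{\sinh h_*}=\delta .
$$

For $S=0$ we put $h_*=0$.

**Example 1.** If $S$ has rank $k$ and all its nonzero singular values equal $s$, then

$$
\sinh h_*=\frac{\sin(k\pi/2n)}{\sinh(\pi\delta/2s)}. \tag{3}
$$

## IV. Robustness in Partly Directed Networks

We begin with the inequality behind the general upper bounds.

**Theorem 1.** *Let $A$ be any real $n\times n$ matrix, with directed part $S$. For all $z\in\mathbb C$ and $h>0$,*

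$$
\operatorname{dist}(z,\operatorname{spec}A)\le F_S(h)+\frac{\sinh nh}{n\sinh h}\,\sigma_n(zI-A).
$$

For $S=0$, letting $h\to0$ recovers the exact resolvent bound for symmetric matrices. Our main result shows that the exponential rate given by Theorem 1 is correct for every $S$.

**Theorem 2.** *Let $n\ge8$, let $S$ be a real skew-symmetric $n\times n$ matrix, and let $0<\delta\le1$. Then*

$$
\frac{e^{-64}\,\delta}{nL(1+\|S\|)^2}\;e^{2nh_*}\ \le\ \mathcal W(S,\delta)\ \le\ \frac{4L^2}{\delta^2}\;e^{2nh_*}.
$$

*The same bounds hold with $\mathcal H_\infty^2$ in place of $\mathcal M$ in Definition 4.*

The lower bound comes from an explicit triangular Toeplitz matrix, written in a suitable orthonormal basis. We have not optimized the factors in front of $e^{2nh_*}$. Together with (1), the theorem immediately gives the following criterion.

**Corollary 1.** *Suppose that $\|S_n\|$ and $1/\delta_n$ are bounded by polynomials in $n$. All large networks with $S(A_n)=S_n$ and $\rho(A_n)\le1-\delta_n$ are robust if and only if*

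$$
n\,h_*(S_n,\delta_n)=O(\log n).
$$

**Remark 1.** The function $F_S$ is concave in $1/\sinh h$ and vanishes when this variable does. Hence $\sinh h_*(tS,\delta)\le t\sinh h_*(S,\delta)$ for $0<t<1$. This quantifies, in the worst case, the recommendation in [1] to make a network more undirected, provided that the distance to instability is preserved.

**Networks with Weak Asymmetry**

**Proposition 1.** *Fix $0<\delta\le1$, and let $\epsilon_n>0$ be bounded. Among networks with $\|S(A_n)\|\le\epsilon_n$ and $\rho(A_n)\le1-\delta$,*

$$
\sup\mathcal H_2(A_n)\approx\Big(\coth\frac{\pi\delta}{4\epsilon_n}\Big)^{2n}.
$$

*All such large networks are robust if and only if*

$$
\frac{\pi\delta}{2\epsilon_n}\ge\log n-\log\log n-O(1).
$$

*Both statements remain true if only nonnegative networks are allowed.*

Thus no fixed tolerance on asymmetry guarantees robustness. Just above the threshold the growth is intermediate: for $\epsilon_n=\lambda\delta/\log n$ with $\lambda>\pi/2$, the logarithm of the worst energy is asymptotic to $4n^{1-\pi/(2\lambda)}$.

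The rate $\log\coth(\pi\delta/4\epsilon)$ is the Green function of the strip $|\operatorname{Im}z|<\epsilon$ at the points $1$ and $1-\delta$. This special case is therefore close in spirit to the functional calculus of Crouzeix and Delyon [15] for operators with numerical range in a strip.

**Networks with Few Non-Reciprocal Links**

**Proposition 2.**

1. *Fix $0<\delta\le1$ and $w>0$, and let $m_n\le n/2$. Consider large networks with $\rho(A_n)\le1-\delta$ and at most $m_n$ non-reciprocal links, each of imbalance at most $w$. They are all robust if and only if $m_n=O(\log n)$.*
2. *Let $1/\delta_n$ be polynomially bounded. Consider large networks with $\rho(A_n)\le1-\delta_n$ and exactly one non-reciprocal link, of imbalance $1$. They are all robust if and only if $1/\delta_n=O(\log n)$.*
3. *In item 2 with $\delta_n=1/n$, we have $\sup\mathcal H_2(A_n)\approx(3+2\sqrt2)^n$. This growth occurs for networks with $\|A_n\|\le2$, with $[A_n]_{ij}=0$ for $|i-j|>2$, and with $\{1,2\}$ as the non-reciprocal link.*

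An undirected network with distance to instability $1/n$ has $\mathcal M=(1-\rho^2)^{-1}\le n$. Item 3 shows that this guarantee is lost when a single pair of nodes, at the head of a locally coupled chain, is exempt from reciprocity. Negative weights are essential for this.

**Proposition 3.** *If $A$ is nonnegative, has $\rho(A)\le1-\delta$, and has one non-reciprocal link of imbalance $w$, then $\mathcal M(A)\le(\delta^{-1}+w\delta^{-3})^2$.*

## V. Connections to Performance Measures

### A. Robustness as Peak Gain

When only a Schatten norm $N_p(S)=(\sum_ks_k^p)^{1/p}$ is known, Theorem 1 gives a bound that does not involve $n$. Put $\kappa_1=1$ and, for $1<p<\infty$ and $p'=p/(p-1)$,

$$
\kappa_p=\left(\frac{\Gamma((p'-1)/2)}{\sqrt\pi\,\Gamma(p'/2)}\right)^{p-1}.
$$

**Theorem 3.** *Let $1\le p<\infty$ and $0<\delta\le1$. Every network with directed part $S$ and $\rho(A)\le1-\delta$ satisfies*

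$$
\mathcal M(A)^{1/2}\le\mathcal H_\infty(A)\le\frac p\delta\,\sinh\!\Big(1+\kappa_p\frac{N_p(S)^p}{\delta^p}\Big).
$$

*For every $\kappa<\kappa_p$, the quantity $\mathcal M(A)^{1/2}\exp(-\kappa N_p(S)^p/\delta^p)$ is unbounded over such networks of all sizes.*

For $p=2$ we have $\kappa_2=1$, which is the exponent of Gil' [6].

### B. Robustness as Absence of Tail Risk

The aggregate output studied in [1] is $x_\infty=\mathbf 1^T(I-A)^{-1}\omega$. Absence of tail risk means that $\mathbb P(|x_\infty|>n\tau)$ decays exponentially in $n$ for some $\tau>0$. For a standard Gaussian shock, $x_\infty$ is Gaussian with variance at most $n\mathcal H_\infty(A)^2$. The probability is then at most $2\exp(-n\tau^2/(2\mathcal H_\infty(A)^2))$, and Theorem 3 gives a sufficient condition with no assumption on signs.

**Corollary 2.** *Suppose that $\rho(A_n)\le1-\delta$ for a fixed $\delta>0$, and that $N_p(S(A_n))$ is bounded for some $1\le p<\infty$. Then $A_n$ has no tail risk under standard Gaussian shocks.*

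## VI. Conclusions

The singular values of the directed part and the distance to instability determine the worst-case network energy up to polynomial factors. This gives exact conditions under which the robustness of undirected networks survives weak or sparse asymmetry.

The corresponding problem for nonnegative networks with an arbitrary prescribed $S$ is not settled here. By Propositions 1 and 3, nonnegativity leaves the exponent unchanged under a spectral norm constraint, but removes exponential growth in $1/\delta$ for a single link.

## References

[1] T. Sarkar, M. Roozbehani, and M. A. Dahleh, "Asymptotic network robustness," arXiv:1712.05273, 2017.

[2] I. Herman, D. Martinec, Z. Hurák, and M. Šebek, "Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[3] M. Asllani, R. Lambiotte, and T. Carletti, "Structure and dynamical behavior of non-normal networks," *Sci. Adv.*, vol. 4, 2018.

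[4] P. Henrici, "Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices," *Numer. Math.*, vol. 4, 1962.

[5] M. I. Gil', "Estimates of the norm of the resolvent of a non-self-adjoint operator which is 'nearly' self-adjoint or unitary," *Math. Notes*, vol. 33, 1983.

[6] M. I. Gil', *Operator Functions and Localization of Spectra*. Springer, 2003.

[7] N. Nikolski, "An elementary approach to Carleman-type resolvent estimates," *Ark. Mat.*, vol. 34, 1996.

[8] O. F. Bandtlow, "Estimates for norms of resolvents and an application to the perturbation of spectra," *Math. Nachr.*, vol. 267, 2004.

[9] A. Güven and O. F. Bandtlow, "Quantitative spectral perturbation theory for compact operators on a Hilbert space," arXiv:2005.13891, 2020.

[10] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.

[11] W. Kahan, "Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$," *Proc. Amer. Math. Soc.*, vol. 39, 1973.

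[12] E. B. Davies and B. Simon, "Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle," *J. Approx. Theory*, vol. 141, 2006.

[13] O. Szehr, "Eigenvalue estimates for the resolvent of a non-normal matrix," *J. Spectr. Theory*, vol. 4, 2014.

[14] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge Univ. Press, 2013.

[15] M. Crouzeix and B. Delyon, "Some estimates for analytic functions of strip or sectorial operators," *Arch. Math.*, vol. 81, 2003.

[16] F. A. Berezin, "Covariant and contravariant symbols of operators," *Math. USSR Izv.*, vol. 6, 1972.

[17] L. Reichel and L. N. Trefethen, "Eigenvalues and pseudo-eigenvalues of Toeplitz matrices," *Linear Algebra Appl.*, vol. 162–164, 1992.

## VII. Appendix

### A. Proof of Theorem 1

We build a contraction from an approximate eigenvector of $A$ and pair it with the directed part. Lemma 1 bounds this pairing from above. Its proof uses the operator Poisson kernel, as in [12], and Berezin's convexity argument [16]. Lemma 2 supplies the lower bound on blocks with nonreal eigenvalues.

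**Lemma 1.** *Let $C\in\mathbb C^{n\times n}$ with $\|C\|\le1$. Suppose that $C\bar C$ has eigenvalues $e^{-2h_1},\dots,e^{-2h_n}$, where the $h_j\ge0$ are not all zero. Define $g>0$ by $n\sinh g=\sum_j\sinh h_j$. Then for $1\le k\le n$,*

$$
\sum_{i=1}^k\sigma_i\Big(\frac{C-C^T}2\Big)\le n\sinh g\;\Psi_g(k/n).
$$

*Proof.* Replacing $C$ by $tC$ and letting $t\uparrow1$, we may assume $\|C\|<1$. Write $\sigma_i=\sigma_i((C-C^T)/2)$ and

$$
Z=\begin{bmatrix}0&C\\ \bar C&0\end{bmatrix}.
$$

Then $\|Z\|<1$ and $Z$ has eigenvalues $\pm e^{-h_j}$. The Hermitian matrix $Y=(Z-Z^*)/2i$ has eigenvalues $\pm\sigma_i$. Let

$$
K(\theta)=I+\sum_{l\ge1}\big(e^{-il\theta}Z^l+e^{il\theta}(Z^*)^l\big)
=(I-e^{i\theta}Z^*)^{-1}(I-Z^*Z)(I-e^{-i\theta}Z)^{-1}.
$$

This matrix is positive definite. Over the circle, $K$ has average $I$ and $K\sin\theta$ has average $Y$. Moreover,

$$
\frac{\operatorname{tr}K(\theta)}{2\pi}=2\sum_jp_{h_j}(\theta),\qquad 
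p_h(\theta)=\frac1{2\pi}\,\frac{\sinh h\cosh h}{\cosh^2h-\cos^2\theta}.
$$

For a unit eigenvector $v$ of $Y$, the function $v^*K(\theta)v/2\pi$ is a probability density, and the mean of $\sin\theta$ under it is the eigenvalue. Fix $0\le a\le1$. Apply Jensen's inequality to $(|\cdot|-a)_+$ and sum over an orthonormal eigenbasis. This gives

$$
\sum_i(\sigma_i-a)_+\le\sum_j\int_0^{2\pi}(|\sin\theta|-a)_+\,p_{h_j}(\theta)\,d\theta=\sum_j\int_a^1D_{h_j}(u)\,du,
$$

where $D_h(u)$ is the probability under $p_h$ that $|\sin\theta|>u$. On $[0,\pi/2)$, a primitive of $2\pi p_h$ is $\arctan(\coth h\tan\theta)$. Hence

$$
D_h(u)=\frac2\pi\arctan\frac{\tanh h\,\sqrt{1-u^2}}{u}.
$$

Since $\tanh h$ is concave as a function of $\sinh h$, so is $D_h(u)$. Therefore $\sum_jD_{h_j}(u)\le nD_g(u)$. The inverse function of $D_g$ is $t\mapsto\sinh g\,\psi_g(t)$, so

$$
\sum_{i\le k}\sigma_i\le ka+\sum_i(\sigma_i-a)_+\le ka+n\int_0^1\big(\sinh g\,\psi_g(t)-a\big)_+dt .
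$$

Take $a=\sinh g\,\psi_g(k/n)$. ∎

**Lemma 2.** *Let $B=[b_{ij}]\in\mathbb C^{2\times2}$ satisfy $\operatorname{tr}(B\bar B)\le2|\det B|$, and let $r=e^{-2h}$ with $h\ge0$. There is a unitary $V$ with the following properties. For $E=V\operatorname{diag}(r,1)$, both eigenvalues of $E\bar E$ equal $r$, and*

$$
T=\langle E,B-B^T\rangle+(r^{-1}-r)(Ve_1)^TBe_1
$$

*is real and at least $4\sinh h\,|\det B|^{1/2}$.*

*Proof.* For real $\theta$ and $|\zeta|=|\xi|=1$, put

$$
V=\zeta\begin{bmatrix}\alpha&-\bar\beta\\ \beta&\bar\alpha\end{bmatrix},\qquad
\alpha=\frac{2\xi\sqrt r\cos\theta}{1+r},\qquad\beta=\frac{e^{i\theta}-re^{-i\theta}}{1+r}.
$$

Then $|\alpha|^2+|\beta|^2=1$, so $V$ is unitary. Also $E_{12}-E_{21}=-\zeta(1-r)e^{-i\theta}$. Thus

$$
\operatorname{tr}(E\bar E)=\|E\|_F^2-|E_{12}-E_{21}|^2=2r,\qquad\det(E\bar E)=r^2,
$$

which proves the claim about eigenvalues. Substitution gives

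$$
T=2\zeta\sinh h\,\Big(2\xi b_{11}\cos\theta+r^{-1/2}e^{i\theta}b_{21}-r^{1/2}e^{-i\theta}b_{12}\Big).
$$

Write $a=|b_{11}|$, $b=|b_{22}|$ and $b_{21}\bar b_{12}=c^2e^{2i\chi}$, with $c\ge0$ and $0\le\chi<\pi$. By the arithmetic–geometric mean inequality,

$$
|r^{-1/2}e^{i\theta}b_{21}-r^{1/2}e^{-i\theta}b_{12}|^2\ge2c^2-2c^2\cos(2\theta+2\chi)=4c^2\sin^2(\theta+\chi).
$$

For each $\theta$ we can therefore choose $\xi,\zeta$ so that $T$ is real and $T\ge4\sinh h\,(a\cos\theta+c\sin(\theta+\chi))$. The best $\theta$ gives

$$
T\ge4\sinh h\,\sqrt{a^2+2ac\sin\chi+c^2}.
$$

Finally, the hypothesis yields $a^2+b^2+2c^2\cos2\chi\le2|\det B|\le2ab+2c^2$. Hence $|b-a|\le2c\sin\chi$, and

$$
|\det B|\le ab+c^2\le a^2+2ac\sin\chi+c^2. \qquad ∎
$$

We now prove the theorem. Let $d=\operatorname{dist}(z,\operatorname{spec}A)$.

**Reduction.** We may assume that $A$ is in real Schur form, with diagonal blocks $A_1,\dots,A_J$ of sizes $n_j\in\{1,2\}$. Choose a complex unit vector $v$ with $\|(zI-A)v\|=\sigma_n(zI-A)$. Let $x_j$ be the norm of its $j$th block, and let $f_j$ be the first coordinate vector of that block. There is a block diagonal unitary $U$ with $v=Ux$, where $x=\sum_jx_jf_j$. Put

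$$
B=U^T(zI-A)U,\qquad y=Bx .
$$

The transpose is intentional. The matrix $B$ is block upper triangular and $\|y\|=\sigma_n(zI-A)$. The singular values of $B-B^T=-2U^TSU$ are $2s_k$.

The diagonal blocks $B_j$ satisfy $|\det B_j|\ge d^{n_j}$. Suppose that $n_j=2$ and that $A_j$ has eigenvalues $\lambda,\bar\lambda$. Then $B_j\bar B_j$ is similar to $(zI-A_j)(\bar zI-A_j)$. Both eigenvalues of this matrix have modulus $|z-\lambda||z-\bar\lambda|=|\det B_j|$. So $B_j$ satisfies the hypothesis of Lemma 2.

**The contraction.** Let $\eta=(e^{2nh}-1)^{-1/2}$, and define

$$
R_j=\Big(\eta^2+\sum_{k\ge j}x_k^2\Big)^{1/2},\qquad r_j=\frac{R_{j+1}}{R_j}=e^{-n_jh_j},\qquad\mu_j=\frac{x_j}{R_jR_{j+1}},
$$

with $R_{J+1}=\eta$. Since $R_1=e^{nh}\eta$ and $\mu_j^2=R_{j+1}^{-2}-R_j^{-2}$, we have

$$
\sum_jn_jh_j=nh,\qquad\mu_jx_j=r_j^{-1}-r_j,\qquad\sum_j\mu_j^2=4\sinh^2nh. \tag{4}
$$

Form $G$ from the identity matrix by replacing the first row of each block $j$ with

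$$
r_jf_j^T-\mu_j\sum_{k>j}x_kf_k^T .
$$

This is a truncated Helmert matrix, a triangular model contraction of the kind used in [13]. Append a column with entry $-\mu_j\eta$ in each replaced row and zero elsewhere. The rows become orthonormal, because $r_j^2+\mu_j^2R_{j+1}^2=1$ and $r_jx_j=\mu_jR_{j+1}^2$. Hence $\|G\|\le1$.

Let $C=VG$, where $V=\operatorname{diag}(V_1,\dots,V_J)$ is unitary. Then $C$ is a block upper triangular contraction. Its diagonal blocks $C_j$ are $V_jr_j$ or $V_j\operatorname{diag}(r_j,1)$.

**The pairing.** Above the block diagonal, $B-B^T$ agrees with $B$. The $j$th block of $Bx=y$ reads $\sum_{k>j}x_kB_{jk}e_1=y_j-x_jB_je_1$. Using (4), we get

$$
\langle C,B-B^T\rangle=\sum_jT_j-\sum_j\mu_j(V_je_1)^Ty_j, \tag{5}
$$

where

$$
T_j=\langle C_j,B_j-B_j^T\rangle+(r_j^{-1}-r_j)(V_je_1)^TB_je_1 .
$$

If $n_j=1$, choose $V_j$ so that $V_jB_j=|B_j|$. If $n_j=2$, choose $V_j$ by Lemma 2. In both cases $T_j\ge2d\,n_j\sinh h_j$, and $C_j\bar C_j$ has the eigenvalue $e^{-2h_j}$ with multiplicity $n_j$.

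Define $g$ by $n\sinh g=\sum_jn_j\sinh h_j$. Convexity of $\sinh$ and (4) give $g\ge h$. Von Neumann's inequality, summation by parts and Lemma 1 give

$$
|\langle C,B-B^T\rangle|=\Big|\Big\langle\frac{C-C^T}2,B-B^T\Big\rangle\Big|\le2n\sinh g\;F_S(g).
$$

By Cauchy–Schwarz and (4), the last sum in (5) has modulus at most $2\sinh(nh)\|y\|$. Therefore

$$
2dn\sinh g\le2n\sinh g\;F_S(g)+2\sinh(nh)\|y\|.
$$

Divide by $2n\sinh g$ and use $g\ge h$. ∎

### B. Proof of Theorem 2

Write $F=F_S$. We need two estimates on how fast it decreases.

**Lemma 3.** *If $0<a<b$ and $b\ge1/n$, then*

$$
F(a)-F(b)\ge\frac{(b-a)\coth b}{L}\,F(b), \tag{6}
$$

$$
|F'(a)|\le\Big(\frac1{b-a}+\coth a\Big)\big(F(a)-F(b)\big). \tag{7}
$$

*Proof.* By (2), it suffices to treat $F(h)=\operatorname{arsinh}(\tau/\sinh h)$ with $0<\tau\le1$.

The function $u\mapsto\operatorname{arsinh}e^u$ is convex, with derivative $\tanh(\operatorname{arsinh}e^u)$. Hence

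$$
F(a)-F(b)\ge\tanh F(b)\,\log\frac{\sinh b}{\sinh a}\ge\frac{F(b)}{1+F(b)}\,(b-a)\coth b .
$$

Since $1+F(b)\le1+\operatorname{arsinh}n\le L$, we obtain (6).

Concavity of $F$ in $1/\sinh h$ gives

$$
F(a)-F(b)\ge|F'(a)|\tanh a\,\Big(1-\frac{\sinh a}{\sinh b}\Big).
$$

Inserting $\sinh b\ge\sinh a+(b-a)\cosh a$ yields (7). ∎

**Upper bound.** Put $b=h_*+1/n$. By (6) with $a=h_*$,

$$
\delta-F(b)\ge\frac{\delta}{1+nL\tanh b}.
$$

This also holds when $S=0$. If $\rho(A)\le1-\delta$, every point of the unit circle is at distance at least $\delta$ from the spectrum. Theorem 1 then gives

$$
\mathcal H_\infty(A)\le\frac{\sinh nb}{n\sinh b}\cdot\frac{1+nL\tanh b}{\delta}\le\frac{(1+L)\sinh(nh_*+1)}{\delta}\le\frac{2L}{\delta}e^{nh_*}.
$$

By (1), it remains to prove the lower bound for $\mathcal M$. If $nh_*<32$, it follows from $\mathcal M\ge1$. Assume $nh_*\ge32$, and put $a=h_*-16/n$ and $r=e^{-a}$.

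**The network.** Consider the conjugate Poisson kernel

$$
Q(\theta)=2\sum_{j\ge1}r^j\sin j\theta=\frac{\sin\theta}{\cosh a-\cos\theta}.
$$

Let $m=\lfloor n/2\rfloor$. List the odd multiples of $\pi/n$ in $(0,\pi)$ as $\theta_1,\dots,\theta_m$, in an order such that $Q(\theta_1)\ge\dots\ge Q(\theta_m)$. Put

$$
c_j=\frac2n\sum_{k=1}^ms_{2k}\sin j\theta_k,\qquad S_0=[c_{l-j}]_{j,l=0}^{n-1}.
$$

The vectors $u_k=\sqrt{2/n}\,(\cos j\theta_k)_j$ and $v_k=\sqrt{2/n}\,(\sin j\theta_k)_j$ are orthonormal, and $S_0=\sum_ks_{2k}(u_kv_k^T-v_ku_k^T)$. So $S_0$ is orthogonally similar to $S$. Define

$$
[A_0]_{jl}=\begin{cases}2c_{l-j}&l>j,\\ 1-\delta&l=j,\\ 0&l<j.\end{cases} \tag{8}
$$

Then $S(A_0)=S_0$ and $\rho(A_0)=1-\delta$. Since $\mathcal M$ is invariant under orthogonal similarity, $\mathcal W(S,\delta)\ge\mathcal M(A_0)$.

**An approximate eigenvector.** As is usual for Toeplitz matrices [17], we test $A_0$ on a geometric sequence. Put

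$$
x=(r^j)_{j=0}^{n-1},\qquad\phi=2\sum_{j\ge1}c_jr^j=\frac2n\sum_ks_{2k}Q(\theta_k),\qquad z=1-\delta+\phi .
$$

Since $c_{j+n}=-c_j$,

$$
[(zI-A_0)x]_j=2\sum_{l\ge n}c_{l-j}r^l=-\frac{2r^n}{1+r^n}[S_0x]_j .
$$

Consequently

$$
\sigma_n(zI-A_0)\le2\|S\|e^{-na}. \tag{9}
$$

**The location of $z$.** For $0<t<1$, the inequality $Q(\theta)\ge\psi_a(t)$ rearranges to $\cos(\theta-\vartheta)\ge\cos(\pi t/2)$, where $\cot\vartheta=\psi_a(t)$. It therefore holds on a closed interval of length $\pi t$ inside $(0,\pi)$. For $t=2k/n$, this interval contains at least $k$ odd multiples of $\pi/n$. Hence $Q(\theta_k)\ge\psi_a(2k/n)$, which is also true when $2k=n$.

Since $\psi_a$ decreases, for $1\le K\le m$ and $t=2K/n$ we obtain

$$
\frac2n\sum_{k\le K}Q(\theta_k)\ge\Psi_a(t)-\frac2n\big(\psi_a(0)-\psi_a(t)\big).
$$

Let $\tau=\sin(\pi t/2)$ and $\nu=\tau\cosh a/\sqrt{\sinh^2a+\tau^2}\in[0,1]$. Then

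$$
\psi_a(0)-\psi_a(t)=\frac{1-\sqrt{1-\nu^2}}{\sinh a}\le\frac{\nu}{\sinh a}=-\frac\pi2\,\frac{\partial\Psi_a(t)}{\partial a}.
$$

Multiplying by $s_{2K}-s_{2K+2}$ and summing over $K$ gives $\phi\ge F(a)-\frac\pi n|F'(a)|$.

Now apply Lemma 3 with $b=h_*$. Since $a\ge16/n$ and $n\ge8$,

$$
\frac1{b-a}+\coth a\le\frac n{16}+1+\frac n{16}\le\frac n4 .
$$

By (7) and then (6),

$$
z-1=\phi-\delta\ge\Big(1-\frac\pi4\Big)\big(F(a)-\delta\big)\ge\frac{3\delta}{nL}. \tag{10}
$$

**The energy.** For every unit vector $u$, Cauchy–Schwarz gives

$$
\|(zI-A_0)^{-1}u\|^2\le\Big(\sum_{k\ge0}z^{-k-1}\|A_0^ku\|\Big)^2\le\frac{\mathcal M(A_0)}{z^2-1}.
$$

With (9) and (10), this yields

$$
\mathcal M(A_0)\ge\frac{6\delta}{nL}\cdot\frac{e^{2nh_*-32}}{4\|S\|^2},
$$

which implies the stated lower bound. ∎

### C. Proof of Proposition 1

Let $u=\pi\delta/(2\epsilon_n)$ and $h_0=\operatorname{arsinh}(1/\sinh u)=\log\coth(u/2)$. If $\|S\|\le\epsilon_n$, then $F_S(h)\le\epsilon_n\Psi_h(1)$, so $h_*\le h_0$. Theorem 2 and (1) give the upper bound.

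For the lower bound, take $s_1=\dots=s_{2m}=\epsilon_n$ with $m=\lfloor n/2\rfloor$. By (3), $\sinh h_*\ge\cos(\pi/2n)\sinh h_0$. Since $v\mapsto\operatorname{arsinh}e^v$ is 1-Lipschitz, $nh_*\ge nh_0-O(1/n)$. The network (8) satisfies the lower bound of Theorem 2, trivially so when $nh_*<32$. Its coefficients do not depend on the order of the $\theta_k$, and they are

$$
c_j=\frac{2\epsilon_n}{n}\sum_{k=1}^m\sin\frac{(2k-1)j\pi}{n}=\frac{2\epsilon_n}{n}\,\frac{\sin^2(mj\pi/n)}{\sin(j\pi/n)}\ge0\qquad(0<j<n).
$$

So this network is nonnegative.

All the networks in question are therefore robust exactly when $nh_0=O(\log n)$. This is equivalent to $1/\sinh u=O(\log n/n)$, and hence to $u\ge\log n-\log\log n-O(1)$. ∎

### D. Proof of Proposition 2

A link of imbalance $w$ contributes to $S$ a matrix with two nonzero singular values, both equal to $w/2$. So $m$ links of imbalance at most $w$ give $N_1(S)\le mw$. By (2), $F_S(h)\le mw/(n\sinh h)$, and thus $nh_*\le mw/\delta$. For $m$ disjoint links of imbalance exactly $w$, (3) gives

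$$
\sinh h_*=\frac{\sin(\pi m/n)}{\sinh(\pi\delta/w)}. \tag{11}
$$

For fixed $w$ and $\delta$ this means $nh_*=\Theta(m)$. Item 1 follows from Theorem 2.

For $m=w=1$, (11) gives $\sinh h_*=\Theta(1/(n\delta_n))$. Hence $nh_*=O(\log n)$ exactly when $1/\delta_n=O(\log n)$, which proves item 2.

For $\delta_n=1/n$ we get $\sinh h_*=1+O(n^{-2})$, so $e^{2nh_*}\sim(3+2\sqrt2)^n$. The strictly upper triangular part of (8) has Frobenius norm $\sqrt2\|S\|_F=1$, so $\|A_0\|\le2$.

Change the orthonormal basis so that the directed part is supported on $\{1,2\}$, and let $H$ be the symmetric part. Starting from $q_1=e_1$ and $q_2=e_2$, choose orthonormal vectors $q_3,\dots,q_n$ successively so that $Hq_j\in\operatorname{span}(q_1,\dots,q_{j+2})$ for $j\le n-2$. In this basis the directed part is unchanged. By symmetry, $H$ has zero entries whenever $|i-j|>2$. This proves item 3. ∎

### E. Proof of Proposition 3

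Write $A=H+we_ie_j^T$ with $H$ symmetric and nonnegative. Since $H\le A$ entrywise, $\|H\|=\rho(H)\le1-\delta$. For real $z>1-\delta$, let $f(z)=w\,e_j^T(zI-H)^{-1}e_i$. Then

$$
\det(zI-A)=(1-f(z))\det(zI-H).
$$

Both determinants are positive, so $f(z)<1$. The Neumann series shows that $zf(z)$ is nonincreasing. Letting $z\downarrow1-\delta$ gives $f(1)\le1-\delta$. The Sherman–Morrison formula now yields $\|(I-A)^{-1}\|\le\delta^{-1}+w\delta^{-3}$.

For $|z|=1$, the entries of $(zI-A)^{-1}$ are bounded in modulus by those of $(I-A)^{-1}$. The claim follows from (1). ∎

### F. Proof of Theorem 3

For $p>1$, let $I_h=\int_0^1\psi_h^{p'}$. The substitution $\sin(\pi t/2)=u\sinh h$ gives

$$
I_h\,(\sinh h)^{p'-1}=\frac2\pi\int_0^{1/\sinh h}\frac{(1-u^2\sinh^2h)^{(p'-1)/2}}{(1+u^2)^{p'/2}}\,du .
$$

As $h\downarrow0$, the right side increases to $\frac2\pi\int_0^\infty(1+u^2)^{-p'/2}du=\kappa_p^{1/(p-1)}$. Thus

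$$
I_h^{p-1}\sinh h\le\kappa_p,\qquad\lim_{h\to0}hI_h^{p-1}=\kappa_p. \tag{12}
$$

Hölder's inequality in (2) gives $F_S(h)^p\le\kappa_pN_p(S)^p/(nh)$. For $p=1$ the same inequality follows from $\psi_h\le1/h$.

Let $\ell=1+\kappa_pN_p(S)^p/\delta^p$ and $h=\ell/n$. Then

$$
F_S(h)\le\delta(1-1/\ell)^{1/p}\le\delta-\frac{\delta}{p\ell}.
$$

For $|z|=1$, Theorem 1 gives $\delta/(p\ell)\le\ell^{-1}\sinh\ell\;\sigma_n(zI-A)$. This is the stated bound.

For optimality, fix $h>0$ and a bounded, nonincreasing function $f\ge0$ on $[0,1]$ with positive integral. For large $n$, choose $S_n$ with $s_{2k-1}=s_{2k}=\lambda_nf(2k/n)$ for $k\le n/2$, where $\lambda_n$ is determined by $F_{S_n}(h)=\delta$. Convergence of Riemann sums gives

$$
\lambda_n\to\frac{\delta}{\int f\psi_h},\qquad\frac{N_p(S_n)^p}{n\delta^p}\to\frac{\int f^p}{(\int f\psi_h)^p}.
$$

In particular $\|S_n\|$ is bounded, and Theorem 2 gives $\mathcal W(S_n,\delta)\approx e^{2nh}$. If the quantity in the theorem is bounded, it follows that

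$$
\kappa\ge h\,\frac{(\int f\psi_h)^p}{\int f^p}.
$$

For $p>1$, the choice $f=\psi_h^{p'-1}$ gives $\kappa\ge hI_h^{p-1}$. For $p=1$, taking $f$ to be the indicator of $[0,t]$ and letting $t\to0$ gives $\kappa\ge h/\sinh h$. Letting $h\to0$ and using (12), we obtain $\kappa\ge\kappa_p$ in both cases. ∎
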